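\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\LS}{\mathcal{L}_\Sigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Identification and Inference at the Singularities of Nonsymmetric Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood inference for nonsymmetric determinantal point processes (DPPs) has
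been developed under a constant-rank condition on the Fisher information. This
condition fails under the two natural null hypotheses, independence and
symmetry. We remove it for the full likelihood and treat every kernel with a
positive definite symmetric part. First, we compute the rank of the information
at every kernel. Second, we obtain a normal form for the distance to the true
distribution, and we determine the tangent cone of the model, which is indexed
by fractional feedback arc sets. Third, we derive the exact rate of maximum
likelihood, the limit of the likelihood ratio, and the expansion of the marginal
likelihood. With $T$ observations, the rate is $T^{-1/2}$ or $T^{-1/4}$ at an
irreducible kernel, and $T^{-1/(2m)}$ when the items form $m\geq2$ independent
groups. The likelihood ratio test of independence of $n$ items has a pivotal
limit. It detects a chi-square divergence of order $n^2/T$, and no test improves
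on this order, although $n/T$ would suffice in a regular model of the same
dimension.
\end{abstract}

\section{Introduction}

A determinantal point process (DPP) gives each subset of $n$ items a probability
proportional to the corresponding principal minor of a kernel $L$. Symmetric
kernels can only produce repulsion. Nonsymmetric kernels also allow events to
cluster, and the class $\LS$ of kernels with a positive semidefinite symmetric
part is the standard specification \citep{gartrell}. \citet{gl} study its
identification and estimation. They prove that maximum likelihood approaches the
identified set, and they obtain normal and chi-square limits where the Fisher
information has full or locally constant rank. They leave open the points where
the rank changes, and single out inference at independence as an open problem.
These points matter because the first questions asked of a fitted model are
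whether there is any dependence and whether a symmetric kernel would suffice.
This paper finds all such points in the interior of $\LS$ and gives the
likelihood theory at each of them.

For symmetric kernels, \citet{bmru} show that the information is nonsingular
exactly when the kernel is irreducible, and they bound the error by $T^{-1/6}$
otherwise. For nonsymmetric kernels, the available results concern exact
equality of principal minors. \citet{hl} and \citet{loewy} treat kernels without
cuts, \citet{ahmadieh} and \citet{cggr} treat the general case, and
\citet{aravind} give a reconstruction algorithm. \citet{ls} prove that the image
of the principal minor map is closed. Inference requires more: it depends on how
fast, and in which directions, the distribution moves when the kernel leaves an
equivalence class.

For identification, we show that there are exactly two sources of singularity.
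Within an irreducible kernel, the information loses one dimension for each
degree of freedom of an explicit linear system indexed by triples of items. The
lost directions are always identified at second order. Between independent
groups of items, the distribution responds to products of blocks of $L$ along
directed cycles, and these products never cancel at leading order. This gives a
two-sided estimate of the distance to the true distribution and an explicit
tangent cone.

For inference, we deduce the exact rate of maximum likelihood, the limit of the
likelihood ratio, and the penalty that replaces the one in the Bayesian
Information Criterion (BIC). At independence, the likelihood ratio statistic
converges to a Gaussian maximum over fractional feedback arc sets, whose law does
not depend on the marginal probabilities. The resulting test is rate optimal in
$n$. Its detection threshold exceeds the regular one by a factor of order $n$.

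Section~\ref{sec:model} presents the model and its equivalence classes.
Section~\ref{sec:id} studies identification at first and higher orders.
Section~\ref{sec:inf} treats maximum likelihood and the test of independence, and
Section~\ref{sec:concl} concludes. The main proofs are in the appendix.

\section{Nonsymmetric DPP models}
\label{sec:model}

\subsection{Definitions and notation}

For a real $n\times n$ matrix $L$ and $s\subseteq\{1,\ldots,n\}$, let $L_s$ be the
principal submatrix and $\mu(L)=(\det L_s)_s$ the vector of principal minors,
with $\det L_\varnothing=1$. The model is:
\[
p_L(s)=\frac{\det L_s}{\det(I+L)},\qquad L\in\LS=\{L:L+L'\succeq0\}.
\]
Let $X_i$ indicate that item $i$ belongs to the random set. The correlation
kernel $K=L(I+L)^{-1}$ satisfies, for every $\pi\in\R^n$:
\begin{equation}\label{eq:moments}
\E\prod_{i\in s}(X_i-\pi_i)=\det(K-\diag\pi)_s .
\end{equation}
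The parity kernel is $M=I-2K$. When $I+M$ is invertible, the kernel
$L=(I-M)(I+M)^{-1}$ is in $\LS$ if and only if $\|M\|_2\leq1$
\citep[Proposition~1 and its proof]{gl}. Here $\|\cdot\|_2$ is the spectral norm.
Other norms are Euclidean, and $a\asymp b$ means that each side is at most a
constant times the other.

In all statistical statements, the true kernel satisfies $L_0+L_0'\succ0$, so
that $p_0=p_{L_0}$ is positive. The identified set is
$\Theta_0=\{L\in\LS:p_L=p_0\}$. For $L\in\LS$, all singular values of $I+L$ are at
least one, and hence:
\begin{equation}\label{eq:compact}
\|I+L\|_2\leq\det(I+L)=1/p_L(\varnothing).
\end{equation}
Kernels whose distributions are close to $p_0$ therefore lie in a compact set.
On this set $\|p_L-p_0\|\asymp\|\mu(L)-\mu(L_0)\|$, because
$\det L_s=p_L(s)/p_L(\varnothing)$.

\subsection{Observationally equivalent kernels}

The graph of a matrix has an arc $i\to j$ for each nonzero off-diagonal entry.
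The matrix is irreducible if this graph is strongly connected. We call the
strongly connected components $V_1,\ldots,V_m$ of $L_0$ its \emph{groups}, and
write $n_a=|V_a|$. They form the finest partition of the items into mutually
independent subvectors \citep[Theorem~5.2]{ahmadieh}.

For any matrix $L$, let $L^{ab}$ be the block with rows in $V_a$ and columns in
$V_b$. A \emph{cycle} $C$ is a simple directed cycle of length $|C|\geq2$ in the
complete directed graph on $\{1,\ldots,m\}$, and $V(C)$ is its vertex set.
Products over the arcs $ab\in C$ are taken in cyclic order. Define:
\[
\psi(L)=\max_C\prod_{ab\in C}\|L^{ab}\|,
\]
with $\psi=0$ if $m=1$. Thus $\psi(L)=0$ means that $L$ is block triangular for
some order of the groups.

A \emph{cut} of an irreducible matrix is a partition of the items into two sets,
each of size at least two, such that both off-diagonal blocks have rank one. The
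associated cut-transposition is:
\begin{equation}\label{eq:ct}
\begin{pmatrix}F_1&pq'\\ uv'&F_2\end{pmatrix}
\longmapsto
\begin{pmatrix}F_1&pu'\\ qv'&F_2'\end{pmatrix}.
\end{equation}

\begin{prop}[\citealp{ahmadieh}, Corollary~5.4; \citealp{cggr}, Theorem~1.1]
\label{prop:fiber}
Let $L_0$ be any real matrix.
\begin{enumerate}[(i)]
\item We have $\mu(L)=\mu(L_0)$ if and only if $\psi(L)=0$ and
$\mu(L^{aa})=\mu(L_0^{aa})$ for every $a$. The blocks $L^{aa}$ are then irreducible.
\item Two irreducible matrices have the same principal minors if and only if one
is obtained from the other by cut-transpositions, transposition, and diagonal
similarity $L\mapsto DLD^{-1}$.
\end{enumerate}
\end{prop}

The next lemma shows that the constraint $L\in\LS$ excludes none of the diagonal
similarity classes in Proposition~\ref{prop:fiber}.

\begin{lm}\label{lem:slater}
If $L_0+L_0'\succ0$ and $\mu(L)=\mu(L_0)$, then $DLD^{-1}$ has a positive definite
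symmetric part for some positive diagonal matrix $D$.
\end{lm}
\begin{proof}
This property is preserved by transposition and by diagonal similarity, since
sign matrices are orthogonal. Consider \eqref{eq:ct}. A diagonal similarity on the
left side, or a rescaling of its rank-one factors, changes the right side by a
diagonal similarity. We may thus assume that the left side has a positive
definite symmetric part and that $q'\Sigma_2^{-1}q=u'\Sigma_2^{-1}u$, where
$\Sigma_2=F_2+F_2'$. A reflection, or the identity if $q=u$, gives a matrix $O$
with $O'\Sigma_2O=\Sigma_2$, $O'q=u$, and $O'u=q$. The quadratic form of the right
side at $(x_1,x_2)$ equals that of the left side at $(x_1,Ox_2)$, so it is positive
definite. By Proposition~\ref{prop:fiber}, every $L^{aa}$ has the property. Since $L$
is block triangular, a further similarity that is scalar on each group makes its
off-diagonal blocks arbitrarily small.
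\end{proof}

\section{Identification}
\label{sec:id}

We first compute the rank of the Jacobian $\mathrm{d}\mu(L)$, which is also the rank
of the Fisher information. We then study the directions that it does not detect.

\subsection{The rank condition}

Let $L$ be irreducible, let $Z=\diag(z_1,\ldots,z_n)$ be a matrix of
indeterminates, and set $B=(L+Z)^{-1}$, as in \citet{hl}. We call a triple of
distinct items \emph{reversible} if, identically in $z$:
\begin{equation}\label{eq:rev}
B_{ij}B_{jk}B_{ki}=B_{ji}B_{kj}B_{ik}.
\end{equation}
By Jacobi's identity, $\det B_s=\det(L+Z)_{s^c}/\det(L+Z)$, so $\mu(B)$ is a function
of $\mu(L)$. The sum and the product of the two sides of \eqref{eq:rev} are
functions of $\mu(B)$. Reversibility therefore depends only on $\mu(L)$.

For a skew-symmetric matrix $h$, write $h(ijk)=h_{ij}+h_{jk}+h_{ki}$. The
\emph{defect} $\nu(L)$ is the dimension of the space:
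\[
\mathcal H(L)=\{h=-h':\ h_{1j}=0\text{ for all }j,\ \
h(ijk)=0\text{ on every irreversible triple}\}.
\]
It depends only on $\mu(L)$ and lies between $0$ and $\binom{n-1}{2}$.

\begin{prop}[Rank of the information]\label{prop:rank}
\leavevmode
\begin{enumerate}[(i)]
\item Let $L_0$ be any real matrix, and put $\nu_a=\nu(L_0^{aa})$. Write
$a\rightsquigarrow b$ if $a\neq b$ and the graph of $L_0$ has a path from $V_a$ to
$V_b$. Then:
\begin{equation}\label{eq:rank}
\rank\mathrm{d}\mu(L_0)=\sum_{a=1}^m(n_a^2-n_a+1-\nu_a)+\sum_{a\rightsquigarrow b}n_an_b .
\end{equation}
\item Let $L$ be irreducible. Then $\nu(L)=\binom{n-1}{2}$ if and only if $L$ is
diagonally similar to $L'$. If $0<\nu(L)<\binom{n-1}{2}$, then $L$ has a cut.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

Part (ii) is a first-order counterpart of the theorem of \citet{loewy}. An
irreducible kernel without cuts has the generic rank $n^2-n+1$, unless it is
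diagonally similar to its transpose, in which case the rank is $n(n+1)/2$. Cuts
can produce intermediate values. For example, take $n=4$ and a kernel with
nonzero entries that is symmetric except that $L_{12}\neq L_{21}$. If
$\{1,2\},\{3,4\}$ is a cut, the reversible triples are $134$ and $234$, and $\nu=1$.
By \eqref{eq:rank}, for $n\geq3$ the rank is locally constant exactly at the
irreducible kernels with zero defect.

\subsection{Fractional feedback arc sets}

Suppose that each block $L^{ab}$ has size $\eps^{y_{ab}}$. The product along a cycle
then has size $\eps^{y(C)}$, where $y(C)=\sum_{ab\in C}y_{ab}$. All these products
are $O(\eps)$ when $y$ belongs to the polyhedron:
\[
\mathcal Y_m=\{y\geq0:\ y(C)\geq1\text{ for every cycle }C\}.
\]
Its points are the fractional feedback arc sets of the complete directed graph
\citep[see][]{seymour}. A cycle is \emph{tight} if $y(C)=1$. Part (i) below is a
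variant of the cycle decomposition in \citet[Lemma~6]{ls}.

\begin{lm}\label{lem:fas}
Let $y$ be a real vector with $y(C)\geq1$ for every cycle.
\begin{enumerate}[(i)]
\item Distinct tight cycles have distinct vertex sets.
\item There is $\bar y\in\mathcal Y_m$, with $\bar y(C)=y(C)$ for all $C$, such that
the $j$th smallest weight among the arcs entering any vertex is at least $j/(2m)$.
\end{enumerate}
\end{lm}
\begin{proof}
We use the fact that a balanced multigraph, in which each vertex has equal
indegree and outdegree, is a sum of cycles.

(i) Let $C_1\neq C_2$ be tight cycles on the same $k$ vertices. An arc of $C_2$ that
is not in $C_1$, completed by a path in $C_1$, forms a cycle with fewer than $k$
arcs. Removing it from $C_1+C_2$ leaves a balanced multigraph with more than $k$
arcs, hence at least two further cycles. Then $2=y(C_1)+y(C_2)\geq3$, a
contradiction.

(ii) Let $d_{ab}$ be the least weight of a path from $a$ to $b$, with $d_{aa}=0$.
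Then $\Delta_{vab}=d_{va}+d_{ab}-d_{vb}\geq0$, and $d_{ab}+d_{ba}\geq1$ for $a\neq b$.
Set:
\[
\bar y_{ab}=y_{ab}+\frac1m\sum_v(d_{va}-d_{vb})\geq\frac1m\sum_v\Delta_{vab}.
\]
Cycle weights are unchanged. For distinct $a,v,b$, we have $\Delta_{bab}\geq1$ and
$\Delta_{vab}+\Delta_{avb}=d_{va}+d_{av}\geq1$. Hence any $j$ arcs entering $b$ have
total weight at least $\{j+\binom j2\}/m$, and the largest has weight at least
$(j+1)/(2m)$.
\end{proof}

\subsection{A normal form}

The following result describes the distance to $p_0$ up to constant factors.

\begin{prop}[Normal form]\label{prop:normal}
\leavevmode
\begin{enumerate}[(i)]
\item Let $L_\star$ be an irreducible $n\times n$ matrix with defect $\nu$. The
matrices with the same principal minors form finitely many diagonal similarity
classes. There are analytic coordinates
$(t,u,v)\in\R^{n-1}\times\R^{n^2-n+1-\nu}\times\R^{\nu}$, centered at $L_\star$, in
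which $\mu$ does not depend on $t$ and, near $L_\star$:
\begin{equation}\label{eq:normal1}
\|\mu(L)-\mu(L_\star)\|\asymp\|u\|+\|v\|^2 .
\end{equation}
\item Let $L_0$ be any real matrix. Uniformly for $L$ in any bounded set:
\begin{equation}\label{eq:normal2}
\|\mu(L)-\mu(L_0)\|\asymp\sum_{a=1}^m\|\mu(L^{aa})-\mu(L_0^{aa})\|+\psi(L).
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:normal}.
\end{proof}

\subsection{The tangent cone}

Let $\mathbb H$ be the space of functions of $s$ with mean zero under $p_0$, with
inner product $\langle g_1,g_2\rangle=\E_0(g_1g_2)$. Consider the following objects:
\begin{enumerate}[(a)]
\item a block diagonal matrix $L_\star$ with $\mu(L_\star)=\mu(L_0)$, and the matrices
$\Gamma_s$ obtained by completing the inverse of $(L_\star)_s$ with zeros;
\item block diagonal matrices $H$ and $N$, with $N$ in the null space of
$\mathrm{d}\mu(L_\star)$;
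\item a point $y\in\mathcal Y_m$ and arbitrary off-diagonal blocks $W^{ab}$.
\end{enumerate}
Let $\mathcal T_0\subseteq\mathbb H$ be the set of all functions $g-\E_0g$, where:
\begin{equation}\label{eq:cone}
g(s)=\tr(\Gamma_sH)-\frac12\tr\{(\Gamma_sN)^2\}
+\sum_{C:\,y(C)=1}(-1)^{|C|-1}\tr\prod_{ab\in C}\Gamma_s^{aa}W^{ab}.
\end{equation}
The first term is an ordinary score. The second comes from the defects, and the
third from dependence between groups.

\begin{prop}[Tangent cone]\label{prop:cone}
If $L_k\in\LS$, $\eps_k\downarrow0$, and $(p_{L_k}/p_0-1)/\eps_k$ converges, then the
limit is in $\mathcal T_0$. Conversely, every element of $\mathcal T_0$ is the limit of
$(p_{L_\eps}/p_0-1)/\eps$ as $\eps\downarrow0$, along some curve $L_\eps\in\LS$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:cone}.
\end{proof}

In particular, $\mathcal T_0$ is a closed cone that approximates the model in the
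sense of \citet{chernoff}.

\section{Statistical inference}
\label{sec:inf}

We observe $T$ independent random sets $S_1,\ldots,S_T$ with distribution $p_0$.
The log-likelihood is $\ell_T(L)=\sum_{t=1}^T\log p_L(S_t)$, and $\hat\Theta_T$ is
its set of maximizers over $\LS$. By \eqref{eq:compact}, this set is nonempty as
soon as the empty configuration has been observed. Limits are taken as
$T\to\infty$ with $n$ fixed.

\subsection{Maximum likelihood and marginal likelihood}

Define:
\[
\kappa=\begin{cases}
1,&m=1,\ \nu_1=0,\\
2,&m=1,\ \nu_1>0,\\
m,&m\geq2,
\end{cases}
\qquad
\lambda=\frac12\sum_{a=1}^m\Bigl(n_a^2-n_a+1-\frac{\nu_a}2\Bigr)+\frac12\sum_{a<b}n_an_b .
\]
Both numbers depend only on $p_0$.

\begin{prop}[Likelihood asymptotics]\label{prop:mle}
Let $L_0+L_0'\succ0$.
\begin{enumerate}[(i)]
\item \textit{(Rate)} We have:
\[
\sup_{L\in\hat\Theta_T}\dist(L,\Theta_0)=O_p\bigl(T^{-1/(2\kappa)}\bigr),
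\]
and $O_p$ cannot be replaced by $o_p$.
\item \textit{(Likelihood ratio)} If $G$ is a standard normal vector in $\mathbb H$, then:
\[
2\Bigl\{\sup_{\LS}\ell_T-\ell_T(L_0)\Bigr\}\xrightarrow{d}\|G\|^2-\dist(G,\mathcal T_0)^2 .
\]
\item \textit{(Marginal likelihood)} For any prior $\Pi$ with a positive continuous
density on $\LS$:
\[
\log\int e^{\ell_T}\,\mathrm{d}\Pi=\ell_T(L_0)-\lambda\log T+\binom m2\log\log T+O_p(1).
\]
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:mle}.
\end{proof}

Part (i) gives the exact rate for the loss used by \citet[Proposition~5(i)]{gl}.
This loss is a supremum over all maximizers, and a particular representative may
be closer to $\Theta_0$. Part (ii) applies Chernoff's theorem, whose use in singular
models is developed by \citet{drton}. The form of the expansion in part (iii) is
that of \citet{watanabe}, and the proposition supplies its two coefficients.
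Table~\ref{tab:cases} lists three cases. For instance, allowing nonsymmetry at an
irreducible symmetric kernel slows the rate from $T^{-1/2}$ to $T^{-1/4}$.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lccc}
\hline
True kernel & Information rank & Rate & $2\lambda$\\
\hline
Irreducible, zero defect & $n^2-n+1$ & $T^{-1/2}$ & $n^2-n+1$\\
Irreducible, symmetric & $n(n+1)/2$ & $T^{-1/4}$ & $(3n^2-n+2)/4$\\
Diagonal & $n$ & $T^{-1/(2n)}$ & $n(n+1)/2$\\
\hline
\end{tabular}
\caption{Three cases, for $n\geq3$. The last column replaces the number of
parameters in the BIC.}
\label{tab:cases}
\end{table}

\subsection{Testing independence}

Let $n\geq2$, and suppose that the items are independent under $p_0$, with
inclusion probabilities $\pi_i\in(0,1)$. The likelihood ratio statistic is:
\[
LR_T=2\Bigl\{\sup_{L\in\LS}\ell_T(L)-\sup_{L\in\LS,\ L\text{ diagonal}}\ell_T(L)\Bigr\}.
\]
Let $(G_s)_{|s|\geq2}$ be independent standard normal variables. For real arc
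weights $w$, write $w[C]=\prod_{ij\in C}w_{ij}$, and define:
\begin{equation}\label{eq:zeta}
\zeta_n=\sup_{y\in\mathcal Y_n}\ \sup_w\
\frac{\bigl(\sum_{C:\,y(C)=1}w[C]\,G_{V(C)}\bigr)_+^2}{\sum_{C:\,y(C)=1}w[C]^2},
\end{equation}
with $0/0=0$. The outer supremum involves finitely many families of tight cycles.
We measure alternatives by $\chi^2(p,p_0)=\sum_s\{p(s)-p_0(s)\}^2/p_0(s)$.

\begin{prop}[Test of independence]\label{prop:indep}
\leavevmode
\begin{enumerate}[(i)]
\item Under independence, $LR_T\xrightarrow{d}\zeta_n$, whatever the value of $\pi$.
\item For $x\geq1$, $\Pr(\zeta_n>600\,n^2x)\leq x^{-n^2}$. Let $p_T$ be distributions
in the model with marginals $\pi$ and $T\chi^2(p_T,p_0)\to\Delta\in(0,\infty)$. The
test that rejects when $LR_T$ exceeds the $(1-\alpha)$-quantile of $\zeta_n$ has
asymptotic level $\alpha$, and its asymptotic power against $p_T$ is at least:
\[
\Phi\bigl(\sqrt\Delta-25\,n\,\alpha^{-1/(2n^2)}\bigr),
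\]
where $\Phi$ is the standard normal distribution function.
\item Let $n\geq5$, $T\geq n^6$, and $\pi_i=1/2$ for all $i$. For every test of level
$\alpha$ at $p_0$, there is $L\in\LS$, with marginals $\pi$ and
$T\chi^2(p_L,p_0)\geq n^2/640$, against which the power is at most $\alpha+0.08$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:indep}.
\end{proof}

The detection threshold is therefore $T\chi^2\asymp n^2$, with universal constants,
and the likelihood ratio test attains it. The model has $(n-1)^2$ identified
dependence parameters. A regular model of that dimension would have a threshold
of order $n$.

\begin{remark}[The diagonal-skew model]
In the submodel $L=\Lambda^{1/2}(I+R)\Lambda^{1/2}$ of \citet{gl}, with $\Lambda$
diagonal and $R'=-R$, the cone at independence is much smaller. If
$\|p_L-p_0\|=O(\eps)$, the minors of orders one and two give $r_{ij}^2=O(\eps)$, and
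$\log\det(I+R)_s=\sum_{i<j}r_{ij}^2X_iX_j+O(\eps^2)$. After the marginal scores are
removed, the cone is an orthant. The limit of the likelihood ratio is then
$\sum_{i<j}(G_{ij})_+^2$, a mixture of chi-square laws of the type studied by
\citet{ghm}. Shifting $G_{ij}$ by $g_{ij}\geq0$ raises the mean of this sum by at
least $\|g\|^2/2$, and its variance is $O(n^2+\|g\|^2)$. By Chebyshev's inequality,
$T\chi^2$ of order $n$ is detected. The restriction, which was introduced for
identification, thus also gains a factor $n$ in local power.
\end{remark}

\section{Conclusion}
\label{sec:concl}

The local behavior of a nonsymmetric DPP is governed by its independent groups
and by the reversible triples within each group. They determine the rate of
maximum likelihood and the marginal likelihood penalty, and they lead to an
explicit limit for the likelihood ratio. In particular, independence can be
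tested at a known asymptotic level and with rate-optimal power.

The results concern the full likelihood and true kernels in the interior of $\LS$.
They do not cover cardinality truncation or serially dependent observations.
Evaluating \eqref{eq:zeta} is a nonconvex problem, and its efficient computation
for large $n$ remains open.

\begin{thebibliography}{99}
\small
\bibitem[Al~Ahmadieh(2023)]{ahmadieh}
Al Ahmadieh, A. (2023). The fiber of the principal minor map. arXiv:2309.00806.

\bibitem[Aravind et~al.(2026)]{aravind}
Aravind, A., Chatterjee, A., Ghosh, S., Gurjar, R., Raj, R., and Saha, C. (2026).
Learning read-once determinants and the principal minor assignment problem.
arXiv:2603.04255.

\bibitem[Barvinok(2002)]{barvinok}
Barvinok, A. (2002). Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on
orbits. \emph{Foundations of Computational Mathematics}, 2:393--412.

\bibitem[Brunel et~al.(2017)]{bmru}
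Brunel, V.-E., Moitra, A., Rigollet, P., and Urschel, J. (2017). Rates of
estimation for determinantal point processes. In \emph{Conference on Learning
Theory}. arXiv:1706.00961.

\bibitem[Chatterjee et~al.(2025)]{cggr}
Chatterjee, A., Ghosh, S., Gurjar, R., and Raj, R. (2025). Characterizing and
testing principal minor equivalence of matrices. In \emph{ACM Symposium on Theory
of Computing}. arXiv:2410.01961.

\bibitem[Chernoff(1954)]{chernoff}
Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Annals of
Mathematical Statistics}, 25:573--578.

\bibitem[Drton(2009)]{drton}
Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Annals of
Statistics}, 37:979--1012.

\bibitem[Gartrell et~al.(2019)]{gartrell}
Gartrell, M., Brunel, V.-E., Dohmatob, E., and Krichene, S. (2019). Learning
nonsymmetric determinantal point processes. In \emph{Advances in Neural
Information Processing Systems}.

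\bibitem[Gouri\'eroux et~al.(1982)]{ghm}
Gouri\'eroux, C., Holly, A., and Monfort, A. (1982). Likelihood ratio test, Wald
test, and Kuhn--Tucker test in linear models with inequality constraints on the
regression parameters. \emph{Econometrica}, 50:63--80.

\bibitem[Gouri\'eroux and Lu(2026)]{gl}
Gouri\'eroux, C. and Lu, Y. (2026). Identification and estimation of nonsymmetric
determinantal point processes. arXiv:2610.14520.

\bibitem[Hartfiel and Loewy(1984)]{hl}
Hartfiel, D. and Loewy, R. (1984). On matrices having equal corresponding
principal minors. \emph{Linear Algebra and its Applications}, 58:147--167.

\bibitem[Ingster and Suslina(2003)]{ingster}
Ingster, Y. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing
Under Gaussian Models}. Springer.

\bibitem[Lin and Sturmfels(2009)]{ls}
Lin, S. and Sturmfels, B. (2009). Polynomial relations among principal minors of
a $4\times4$-matrix. \emph{Journal of Algebra}, 322:4121--4131.

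\bibitem[Loewy(1986)]{loewy}
Loewy, R. (1986). Principal minors and diagonal similarity of matrices.
\emph{Linear Algebra and its Applications}, 78:23--64.

\bibitem[Seymour(1995)]{seymour}
Seymour, P. (1995). Packing directed circuits fractionally. \emph{Combinatorica},
15:281--288.

\bibitem[Watanabe(2009)]{watanabe}
Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}.
Cambridge University Press.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{A lemma on resolvents}

Write $f_a=\det(L^{aa}+Z^{aa})$ and $B^a=(L^{aa}+Z^{aa})^{-1}$. Part (i) below extends
\citet[Theorem~1]{hl}, which is the case of coordinate vectors.

\begin{lm}\label{lem:res}
\leavevmode
\begin{enumerate}[(i)]
\item If $L$ is irreducible and $x,\xi$ are nonzero complex vectors, then
$x'(L+Z)^{-1}\xi\not\equiv0$.
\item Let the blocks $L^{aa}$ be irreducible. Consider a nonempty family of cycles
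with distinct vertex sets, and nonzero matrices $W_C^{ab}$. Then
$\sum_C\tr\prod_{ab\in C}B^aW_C^{ab}\not\equiv0$.
\end{enumerate}
\end{lm}
\begin{proof}
(i) When all $|z_i|$ are large:
\[
x'(L+Z)^{-1}\xi=\sum_{k\geq0}(-1)^k\sum_{i_0,\ldots,i_k}
\frac{x_{i_0}L_{i_0i_1}\cdots L_{i_{k-1}i_k}\xi_{i_k}}{z_{i_0}\cdots z_{i_k}} .
\]
By irreducibility some term is nonzero. Take the least $k$ for which this happens.
In a nonzero term of that length, $i_j$ is at distance exactly $j$ from the support
of $x$. Distinct such terms thus have distinct denominators and cannot cancel.

(ii) Suppose that the sum vanishes. Choose a cycle with a minimal vertex set, say
$1\to\cdots\to k\to1$, and let the variables of the other groups tend to infinity.
Every other term tends to zero, so $\tr(B^1W_1\cdots B^kW_k)\equiv0$, with all
$W_j\neq0$. By (i), the polynomial matrix $W_k(f_1B^1)W_1$ is nonzero. Its entries
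have smaller degree than $f_1$, and $f_1$ has no repeated factor because it is
affine in each variable. By the Nullstellensatz, this matrix is nonzero at some
complex zero of $f_1$. There the adjugate $f_1B^1$ has the form $\xi x'$, with
$W_k\xi\neq0$ and $x'W_1\neq0$. We obtain
$x'W_1B^2W_2\cdots B^kW_k\xi\equiv0$. Applying (i) successively to
$B^2,\ldots,B^k$, which have disjoint variables, gives a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}
\label{app:rank}

In Steps 1 to 4, $L$ is irreducible and $a,b,c,d,e$ denote distinct items. We work
over the field $\R(z)$ of rational functions. By Lemma~\ref{lem:res}(i), all entries
of $B$ are nonzero. With $\partial_l=\partial/\partial z_l$, we have
$\partial_lB_{ij}=-B_{il}B_{lj}$.

\paragraph{Step 1: four items.}
For disjoint sets $U,U'$, write $U\to U'$ if the block of $B$ with rows $U$ and
columns $U'$ has rank one, and $U\,|\,U'$ if both $U\to U'$ and $U'\to U$. These
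relations pass to nonempty subsets. Since no entry is zero, two relations with
the same rows and overlapping columns can be merged, and likewise with rows and
columns exchanged.

Let $\omega(ijk)$ be the ratio of the left side of \eqref{eq:rev} to its right side.
For every skew-symmetric $h$:
\begin{equation}\label{eq:cocycle}
\omega(abc)\,\omega(acd)=\omega(abd)\,\omega(bcd),\qquad
h(abc)+h(acd)=h(abd)+h(bcd).
\end{equation}
We claim:
\begin{equation}\label{eq:four}
acd,\ bcd\text{ reversible and }abc\text{ irreversible}
\ \Longrightarrow\ abd\text{ irreversible and }ab\,|\,cd .
\end{equation}
Indeed, \eqref{eq:cocycle} gives $\omega(abc)=\omega(abd)=\omega\neq1$. Put
$r_{ij}=B_{ib}B_{bj}/B_{ij}$, so that $r_{ij}/r_{ji}=\omega(ibj)$. The logarithmic
derivative of $\omega(acd)=1$ in $z_b$ gives:
\[
0=(r_{ac}-r_{ca})+(r_{cd}-r_{dc})+(r_{da}-r_{ad})=(\omega-1)(r_{ca}-r_{da}).
\]
Thus $r_{ca}=r_{da}$ and $r_{ac}=r_{ad}$, which state that $cd\to ab$ and $ab\to cd$.

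Fix a skew-symmetric $h$ with $h(ijk)=0$ on every irreversible triple. Call a triple
\emph{active} if $h(ijk)\neq0$. Active triples are reversible, and by
\eqref{eq:cocycle} a set of four items cannot contain exactly one. By
\eqref{eq:four}, a set of four items that contains an active triple is of one of two
kinds. Either its four triples are reversible, or it is \emph{special}, of some
type $(ab;cd)$. This means that $acd$ and $bcd$ are active, $abc$ and $abd$ are
irreversible, and $ab\,|\,cd$.

\paragraph{Step 2: the rank of an irreducible kernel.}
Let $f=\det(L+Z)$. Then $\phi_s=\det B_s=f^{-1}\prod_{i\in s}\partial_i\,f$. Let
$g_s\in\R(z)^{n^2}$ be the gradient of $\phi_s$ with respect to $L$. At any real $z$
with $f(z)\neq0$, the vectors $\mu(L)$ and $(\phi_s)_s$ are smooth functions of each
other, since $f=1/\phi_{\{1,\ldots,n\}}$. The rank of $\mathrm{d}\mu(L)$ is therefore
the dimension of the span of all the $g_s$. Let $\mathcal E$ be the span of those with
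$|s|\leq3$.

A variation $\dot L$ corresponds bijectively to $\dot B=-B\dot LB$, which we write as
$\dot B_{ij}=B_{ij}h_{ij}$. The minors of orders one and two are stationary exactly
when $h$ is skew-symmetric. Those of order three are then stationary exactly when
$\{\omega(ijk)-1\}h(ijk)=0$ for all triples. The solutions are the sums of a matrix
$(t_i-t_j)_{i,j}$ and an element of $\mathcal H(L)$, with coefficients in $\R(z)$. Hence
$\dim\mathcal E=n^2-(n-1)-\nu(L)$.

Such an $h$ also leaves every minor of order four stationary. The derivative of this
minor is the negative of:
\[
\sum_C\bigl(B[C]-B[\bar C]\bigr)h(C),
\]
where $C$ runs over the cycles $acbd$, $abcd$, $abdc$, the reverse of $C$ is $\bar C$,
$B[C]$ is the product along $C$, and $h(C)$ is the sum along $C$. If no triple is
active, every $h(C)$ is zero. If all triples are reversible, $B[C]=B[\bar C]$. If the
set has type $(ab;cd)$, then $h(acbd)=0$ and $h(abcd)=h(acd)=-h(abdc)$. Moreover,
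$ab\to cd$ gives $B[abcd]/B[abdc]=\omega(acd)=1$, and $B[C]/B[\bar C]=\omega$ for
both cycles. Their contributions cancel.

Thus $g_s\in\mathcal E$ when $|s|=4$. Now
$\partial_l\phi_s=\1\{l\notin s\}\phi_{s\cup l}-\phi_l\phi_s$, so that:
\[
\partial_lg_s=\1\{l\notin s\}g_{s\cup l}-\phi_lg_s-\phi_sg_l .
\]
For $|s|\leq3$, this identity shows that $\mathcal E$ is stable under every $\partial_l$.
By induction on $|s|$, it then shows that $\mathcal E$ contains every $g_s$. This proves
\eqref{eq:rank} for $m=1$.

\paragraph{Step 3: five items.}
We claim that if $(ab;cd)$ is special, then $ab\,|\,cde$ or $abe\,|\,cd$.

If $ab\to cd$, write $B_{bc}=\tau B_{ac}$ and $B_{bd}=\tau B_{ad}$. Differentiating
$B_{ac}B_{bd}-B_{ad}B_{bc}=0$ in $z_e$ gives:
\[
(B_{be}-\tau B_{ae})(B_{ac}B_{ed}-B_{ad}B_{ec})=0 .
\]
Hence $ab\to cde$ or $abe\to cd$. This is a local form of the rank-one extension
property of \citet{aravind}. Similarly, $cde\to ab$ or $cd\to abe$. Suppose that the
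claim fails. After transposing $L$ if necessary, we have:
\[
abe\to cd,\qquad cde\to ab,\qquad ab\not\to cde,\qquad cd\not\to ae .
\]
The triple $cde$ is then irreversible, by the identity:
\begin{equation}\label{eq:ratio}
\frac{\omega(acd)}{\omega(ecd)}
=\frac{B_{ac}B_{ed}}{B_{ad}B_{ec}}\cdot\frac{B_{da}B_{ce}}{B_{ca}B_{de}} .
\end{equation}
So $\{a,c,d,e\}$ has type $(ce;ad)$ or $(de;ac)$, and $\{b,c,d,e\}$ has type $(ce;bd)$
or $(de;bc)$. The types $(ce;ad)$ and $(ce;bd)$ together give $ab\to ce$, hence
$ab\to cde$, which is excluded. The same holds for $(de;ac)$ and $(de;bc)$. After
exchanging $c$ and $d$ if necessary, the types are $(ce;ad)$ and $(de;bc)$.

Now $ade$ and $bce$ are active, while $abc$, $abd$, $ace$, and $bde$ are irreversible.
It follows that $(ac;be)$ and $(bd;ae)$ are special. From $be\to ac$ and $be\to cd$ we
get $be\to ad$. With $ce\to ad$, this gives $bc\to ad$. With $bc\to de$, this gives
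$bc\to ae$. With $bd\to ae$, this gives $cd\to ae$, a contradiction.

\paragraph{Step 4: proof of part (ii).}
The defect equals $\binom{n-1}2$ exactly when all triples are reversible. This holds
if $DLD^{-1}=L'$, because then $DBD^{-1}=B'$. Conversely, if all triples are
reversible, evaluate $D=\diag(B_{1i}/B_{i1})$ at a generic real $z$. Then
$DBD^{-1}=B'$ at this point, and $DLD^{-1}=L'$.

Now fix a nonzero $h\in\mathcal H(L)$. It has an active triple, say $acd$. We show that
either all triples are reversible or $L$ has a cut.

Suppose first that no set is special. For every other item $i$, all triples in
$\{a,c,d,i\}$ are reversible, and one that contains $i$ is active. Let $j$ be a further
item. Adding $j$ to that active triple shows that $lij$ is reversible for some
$l\in\{c,d\}$. Since $ali$ and $alj$ are reversible, so is $aij$, by
\eqref{eq:cocycle}. All triples containing $a$ are therefore reversible, and
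\eqref{eq:cocycle} extends this to all triples.

Suppose next that $(ab;cd)$ is special. Join two items $i,j\notin\{c,d\}$ by an edge if
$(ij;cd)$ is special, and let $U$ be the connected component of $a$. Let $ij$ be an edge
in $U$, and let $e\notin U\cup\{c,d\}$. We show that $ij\,|\,ce$. By Step~3, we may assume
$ije\,|\,cd$, and then $ecd$ is reversible by \eqref{eq:ratio}. The set $\{i,e,c,d\}$
contains the active triple $icd$. If it were special, its type would be $(ie;cd)$,
contrary to $e\notin U$. Hence $ice$ is reversible, and likewise $jce$. Since $ijc$ is
irreversible, \eqref{eq:four} gives $ij\,|\,ce$.

Merging these relations gives $U\,|\,U^c$, and both sets have at least two elements. By
block inversion, the off-diagonal blocks of $B$ and of $L$ have the same ranks. Thus
$U,U^c$ is a cut of $L$.

\paragraph{Step 5: reducible kernels.}
Return to $L=L_0$ with $m$ groups. A direction $\dot L$ is null exactly when
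$\tr\{(L+Z)^{-1}\dot L\}\equiv0$. Since $L$ is block triangular, this trace equals:
\[
\sum_a\tr(B^a\dot L^{aa})+\sum_{k\geq2}(-1)^{k-1}\sum_{a_1,\ldots,a_k}
\tr\bigl(B^{a_1}L^{a_1a_2}B^{a_2}\cdots L^{a_{k-1}a_k}B^{a_k}\dot L^{a_ka_1}\bigr),
\]
where the inner sum runs over paths of nonzero off-diagonal blocks. If $\dot L$ is null,
the minors inside each group are stationary, so the first sum vanishes. In an acyclic
graph a path is determined by its vertex set. Lemma~\ref{lem:res}(ii) then forces
$\dot L^{ba}=0$ whenever $a\rightsquigarrow b$. Conversely, these conditions and the
nullity of each $\dot L^{aa}$ make $\dot L$ null. Counting them gives \eqref{eq:rank}.
\qed

\subsection{Proof of Proposition~\ref{prop:normal}}
\label{app:normal}

\paragraph{Part (i).}
Fix a real $z$ at which $B_\star=(L_\star+Z)^{-1}$ exists, has no zero entry, and violates
\eqref{eq:rev} on every irreversible triple. If $\mu(L)=\mu(L_\star)$, then
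$B=(L+Z)^{-1}$ has the same diagonal and the same products $B_{ij}B_{ji}\neq0$ as
$B_\star$. Each $B_{1i}B_{ij}B_{j1}$ has at most two possible values. These quantities
determine $B$, hence $L$, up to diagonal similarity. This proves finiteness.

Near $L_\star$, define coordinates by:
\[
B_{ij}=(B_\star)_{ij}\exp(\sigma_{ij}+h_{ij}+v_{ij}+t_i-t_j).
\]
Here $t_1=0$, $\sigma$ is symmetric, $v\in\mathcal H(L_\star)$, and $h$ lies in a fixed
complement of $\mathcal H(L_\star)$ among the skew-symmetric matrices with zero first row.
Put $u=(\sigma,h)$. Changing $t$ is a diagonal similarity and does not change $\mu$.

Let $\eps=\|\mu(L)-\mu(L_\star)\|\asymp\|\mu(B)-\mu(B_\star)\|$. The minors of orders one
and two give $\sigma=O(\eps)$. For a triple, let $\beta_1,\beta_2$ be the two sides of
\eqref{eq:rev} at $B_\star$, and let $\eta=(h+v)(ijk)$. The minor of order three gives:
\[
\beta_1(e^\eta-1)+\beta_2(e^{-\eta}-1)=O(\eps).
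\]
In a small neighborhood, $\eta=O(\eps)$ on irreversible triples and $\eta^2=O(\eps)$ on
all triples. The first bound gives $h=O(\eps)$, by the choice of the complement. The
second, applied to the triples $1ij$, gives $\|v\|^2=O(\eps)$.

The null space of $\mathrm{d}\mu(L_\star)$ is thus contained in $\{u=0\}$. By
Proposition~\ref{prop:rank}, the two spaces have the same dimension and coincide.
Taylor's formula gives:
\begin{equation}\label{eq:taylor}
\mu(L)-\mu(L_\star)=Ju+Q(v)+o(\|u\|+\|v\|^2),
\end{equation}
with $J$ linear and $Q$ quadratic. This proves \eqref{eq:normal1}.

\paragraph{Part (ii).}
We need an expansion and a description of its possible limits. Uniformly for bounded
$L$, as an identity between polynomials in $z$:
\begin{equation}\label{eq:expand}
\det(L+Z)=\Bigl(\prod_af_a\Bigr)
\Bigl\{1+\sum_C(-1)^{|C|-1}\tr\prod_{ab\in C}B^aL^{ab}\Bigr\}+O\bigl(\psi(L)^2\bigr).
\end{equation}
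Indeed, in each term of the Leibniz formula, the entries that join distinct groups form
a balanced multigraph on $\{1,\ldots,m\}$. The empty multigraph contributes
$\prod_af_a$. Sums of two or more cycles contribute $O(\psi^2)$. The contribution of a
single cycle is read from
$\det(I+Y)=\exp\sum_{k\geq1}(-1)^{k-1}\tr(Y^k)/k$, where $Y$ has off-diagonal blocks
$B^aL^{ab}$ and zero diagonal blocks.

\begin{lm}\label{lem:limit}
Let $L_k$ be bounded, $\eps_k>0$, $\eps_k\to0$, and $\psi(L_k)=O(\eps_k)$. There are
$y\in\mathcal Y_m$ and blocks $W^{ab}$ such that, along a subsequence and for every
cycle $C$:
\[
\eps_k^{-1}\bigotimes_{ab\in C}L_k^{ab}\longrightarrow\1\{y(C)=1\}\bigotimes_{ab\in C}W^{ab}.
\]
\end{lm}
\begin{proof}
Replacing zero blocks by blocks of norm $\eps_k^2$ does not change the limits. Write
$L_k^{ab}=e^{-x_{k,ab}}U_k^{ab}$ with $\|U_k^{ab}\|=1$, and $\eps_k=e^{-t_k}$. Along a
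subsequence, $U_k\to U$, and $x_k(C)-t_k$ converges for $C$ in some family $\mathcal C$ and
tends to $+\infty$ for the other cycles. Decompose:
\[
(x_k,t_k)=(y_k,s_k)+(\xi_k,\tau_k),
\]
where the first term is in the null space of the linear map
$(x,t)\mapsto(x(C)-t)_{C\in\mathcal C}$ and the second is orthogonal to it. The second term
converges, say to $(\xi,\tau)$. Hence $s_k\to\infty$, $y_k(C)=s_k$ on $\mathcal C$, and
$y_k(C)-s_k\to\infty$ outside $\mathcal C$. For one large $k$, the vector $y=y_k/s_k$
satisfies $y(C)\geq1$, with equality exactly on $\mathcal C$. The blocks
$W^{ab}=e^{\tau y_{ab}-\xi_{ab}}U^{ab}$ give the stated limits. Finally, replace $y$ by
$\bar y$ from Lemma~\ref{lem:fas}(ii), keeping $W$ fixed.
\end{proof}

The left side of \eqref{eq:normal2} is at most a constant times the right side, by
\eqref{eq:expand}. It dominates each term of the sum over $a$, since $\mu(L^{aa})$ is a
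subvector of $\mu(L)$. It remains to exclude a bounded sequence with
$\eps_k=\psi(L_k)>0$ and $\|\mu(L_k)-\mu(L_0)\|=o(\eps_k)$.

Along a subsequence, $L_k$ converges to a matrix with minors $\mu(L_0)$. By
Proposition~\ref{prop:fiber}(i), $\eps_k\to0$ and the diagonal blocks of the limit are
irreducible. Both $\det(L_k+Z)$ and the product of its block determinants equal
$\det(L_0+Z)+o(\eps_k)$. Divide \eqref{eq:expand} by $\eps_k$ and apply
Lemma~\ref{lem:limit}. With $B^a$ evaluated at the limit:
\[
\sum_{C:\,y(C)=1}(-1)^{|C|-1}\tr\prod_{ab\in C}B^aW^{ab}\equiv0 .
\]
Since $\eps_k=\psi(L_k)$, some tight cycle has all its blocks $W^{ab}$ nonzero. Tight cycles
have distinct vertex sets by Lemma~\ref{lem:fas}(i). This contradicts
Lemma~\ref{lem:res}(ii). \qed

\subsection{Proof of Proposition~\ref{prop:cone}}
\label{app:cone}

By \eqref{eq:compact}, we may assume that $L_k$ converges. Let $L_\star$ be the block
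diagonal part of the limit. It has minors $\mu(L_0)$. In each group, use the coordinates
of Proposition~\ref{prop:normal}(i) centered at $L_\star^{aa}$. By \eqref{eq:normal1} and
\eqref{eq:normal2}, we may assume that $u_k/\eps_k\to u$ and $v_k/\sqrt{\eps_k}\to v$ in
each group, and that Lemma~\ref{lem:limit} applies.

By \eqref{eq:taylor}, the minors of the diagonal blocks have the same first-order
expansion as along the curve with coordinates $(0,\eps u,\sqrt\eps\,v)$. This curve has the
form $L_\star+\sqrt\eps\,N+\eps H+O(\eps^{3/2})$, with $N$ null. Since
$\tr(\Gamma_sN)=0$, the logarithm of the minor indexed by $s$ increases along it by:
\[
\eps\Bigl[\tr(\Gamma_sH)-\frac12\tr\{(\Gamma_sN)^2\}\Bigr]+o(\eps).
\]
Expansion \eqref{eq:expand} does not require irreducibility. Applied to $(L_k)_s$ at $z=0$,
it supplies the last term of \eqref{eq:cone}. Hence
$\log\det(L_k)_s=\log\det(L_0)_s+\eps_kg(s)+o(\eps_k)$. After normalization,
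$(p_{L_k}/p_0-1)/\eps_k\to g-\E_0g$.

Conversely, fix the objects (a)--(c). By Lemma~\ref{lem:fas}(ii), we may take all
$y_{ab}>0$. Add the off-diagonal blocks $\eps^{y_{ab}}W^{ab}$ to
$L_\star+\sqrt\eps\,N+\eps H$. The same expansions give the limit $g-\E_0g$. This curve
tends to $L_\star$, so by Lemma~\ref{lem:slater} a fixed diagonal similarity brings it into
$\LS$ for small $\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:mle}}
\label{app:mle}

Let $\hat p_T$ be the empirical distribution. Then
$G_T=\sqrt T(\hat p_T/p_0-1)\xrightarrow{d}G$. Write $g_{T,L}=\sqrt T(p_L/p_0-1)$. With $KL$
the Kullback--Leibler divergence,
$\ell_T(L)-\ell_T(L_0)=T\{KL(\hat p_T,p_0)-KL(\hat p_T,p_L)\}$. The bound $KL\leq\chi^2$ and
Pinsker's inequality give, for some $c>0$ and all $L\in\LS$:
\begin{equation}\label{eq:pinsker}
\ell_T(L)-\ell_T(L_0)\leq\|G_T\|^2-c\,\|G_T-g_{T,L}\|^2 .
\end{equation}
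Uniformly for bounded $G_T$ and $g_{T,L}$, Taylor's formula gives:
\begin{equation}\label{eq:lan}
2\{\ell_T(L)-\ell_T(L_0)\}=\|G_T\|^2-\|G_T-g_{T,L}\|^2+o(1).
\end{equation}

\paragraph{Part (ii).}
By \eqref{eq:pinsker}, $\|g_{T,L}\|=O(\|G_T\|)$ uniformly on $\hat\Theta_T$. By
Proposition~\ref{prop:cone}, the distance from a point of $\mathbb H$ to
$\{g_{T,L}:L\in\LS\}$ converges to its distance to $\mathcal T_0$. The convergence is
uniform on bounded sets because distance functions are $1$-Lipschitz. The result follows
from \eqref{eq:lan}. Under distributions $p_T$ with $\sqrt T(p_T/p_0-1)\to g$, the same
argument applies with $G+g$ in place of $G$.

\paragraph{Part (i), upper bound.}
It suffices to prove $\dist(L,\Theta_0)=O(\eps^{1/\kappa})$ when $L\in\LS$ and
$\eps=\|p_L-p_0\|$ is small. By compactness, we may work in a small neighborhood of a point
$\tilde L\in\Theta_0$.

In each diagonal block of $L$, set $u=v=0$. The change is $O(\sqrt\eps)$, and it is $O(\eps)$
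when the defect is zero. Also set to zero every off-diagonal block of norm at most
$\psi(L)^{1/m}=O(\eps^{1/m})$. No cycle survives, since the product of norms along it would
exceed $\psi(L)^{|C|/m}\geq\psi(L)$. The resulting matrix $L_1$ satisfies
$\mu(L_1)=\mu(L_0)$ and $\delta=\|L_1-L\|=O(\eps^{1/\kappa})$.

It remains to return to $\LS$. Lemma~\ref{lem:slater} gives a positive diagonal $P$ with
$P\tilde L+\tilde L'P\succ2I$. This inequality also holds at $L_1$, which is close to
$\tilde L$. Moreover, $L_1+L_1'\succeq-2\delta I$. With $D=(I+\delta P)^{1/2}$, we get
$D^2L_1+L_1'D^2\succeq0$. Thus $DL_1D^{-1}\in\Theta_0$, and its distance to $L$ is $O(\delta)$.

\paragraph{Part (i), sharpness.}
We construct a closed set $\mathcal N\subset\mathbb H$, not containing $\mathcal T_0$, with the
following property. Suppose that $L_k\in\LS$, that $(p_{L_k}/p_0-1)/\eps_k\to g$, and that the
kernels in $\LS$ with distribution $p_{L_k}$ are all within $o(\eps_k^{1/\kappa})$ of $\Theta_0$.
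Then $g\in\mathcal N$. We pass to a subsequence as in Appendix~\ref{app:cone}.

If $\kappa=1$, take $\mathcal N=\{0\}$, since $L\mapsto p_L$ is locally Lipschitz.

If $m=1$ and $\nu_1>0$, let $\mathcal N$ be the union of the spaces spanned by the scores at the
kernels of $\Theta_0$. There are finitely many such spaces, each of dimension
$r=n^2-n+1-\nu_1$. Locally $\Theta_0\subseteq\{u=v=0\}$, so the hypothesis gives
$v_k=o(\sqrt{\eps_k})$, and $g\in\mathcal N$ by \eqref{eq:taylor}. By \eqref{eq:normal1},
$Q(v)$ is outside the range of $J$ when $v\neq0$. Hence $\mathcal T_0$ contains a half-space of
dimension $r+1$, which $\mathcal N$ cannot cover.

If $m\geq2$, let $\mathcal N$ be the span of the centered functions that depend on at most $m-1$
groups. If $g\notin\mathcal N$, then by \eqref{eq:cone} some cycle $C$ of length $m$ satisfies
$\prod_{ab\in C}\|L_k^{ab}\|\asymp\eps_k\asymp\psi(L_k)$. Put $\theta_k=\psi(L_k)^{1/m}$. The
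numbers $\|L_k^{ab}\|/\theta_k$ have product at most one along every cycle. Let $\rho_b\geq1$ be
their largest product along a path ending at $b$, the empty path included. Multiplying each
$L_k^{ab}$ by $\rho_a/\rho_b$ is a diagonal similarity, after which every off-diagonal block has
norm at most $\theta_k$. The blocks on $C$ then have norm $\asymp\eps_k^{1/m}$, since their
product is unchanged. The new sequence tends to $L_\star$, so a fixed diagonal similarity brings
it into $\LS$. Every kernel of $\Theta_0$ has a zero block on $C$, so the hypothesis is violated.
Thus $\mathcal N$ has the required property.

To see that $\mathcal T_0\not\subseteq\mathcal N$ in this case, choose an item $i_a$ in each group
and a cycle $C$ of length $m$. Take $H=N=0$, $y=1/m$ on $C$, and $y=1$ elsewhere. Let $W$ have
entries equal to one at $(i_a,i_b)$ for $ab\in C$, and zero entries elsewhere. The function
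\eqref{eq:cone} is nonzero at $\{i_1,\ldots,i_m\}$ and zero on its proper subsets. Its alternating
sum over all these subsets is nonzero, whereas that sum vanishes on $\mathcal N$ and on constants.

In each case, choose $g\in\mathcal T_0$ and $\gamma>0$ with $\dist(g,\mathcal N)>3\gamma$. The
probability of the event $\|G_T-g\|\leq\gamma$ has a positive limit. On this event, for large $T$,
\eqref{eq:lan} and Proposition~\ref{prop:cone} give $\|g_{T,L}-g\|\leq3\gamma$ for all
$L\in\hat\Theta_T$. The set $\hat\Theta_T$ contains every kernel of $\LS$ that has the same
distribution as one of its elements. By the property of $\mathcal N$, the quantity
$T^{1/(2\kappa)}\sup_{\hat\Theta_T}\dist(L,\Theta_0)$ cannot tend to zero along any sequence of
samples in these events. It is therefore bounded below on them for large $T$, and it is not $o_p(1)$.

\paragraph{Part (iii).}
We first show that, as $\eps\to0$:
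\begin{equation}\label{eq:volume}
\Pi\{L:\|p_L-p_0\|\leq\eps\}\asymp\eps^{2\lambda}\{\log(1/\eps)\}^{\binom m2}.
\end{equation}
In group $a$, the constraints $\|u\|\leq\eps$ and $\|v\|^2\leq\eps$ define a volume of order
$\eps^{n_a^2-n_a+1-\nu_a/2}$. For a pair of groups, put $k=n_an_b$. In polar coordinates, for
$\eps\leq\rho^2$:
\[
\operatorname{vol}\bigl\{\|L^{ab}\|\leq\rho,\ \|L^{ba}\|\leq\rho,\ \|L^{ab}\|\,\|L^{ba}\|\leq\eps\bigr\}
=c_k\,\eps^k\{1+k\log(\rho^2/\eps)\}.
\]
For the upper bound in \eqref{eq:volume}, cover $\Theta_0$ by finitely many coordinate
neighborhoods, apply Proposition~\ref{prop:normal}, keep only the cycles of length two, and take
$\rho$ constant. For the lower bound, work near the block diagonal part of $L_0$, which is interior
to $\LS$, and take $\rho=\eps^{1/3}$. Every longer cycle then has product at most $\eps$. This
proves \eqref{eq:volume}.

By \eqref{eq:lan}, $\ell_T(L)-\ell_T(L_0)=O_p(1)$ uniformly on $\{\|g_{T,L}\|\leq1\}$. This set has
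prior mass of order $T^{-\lambda}(\log T)^{\binom m2}$, which gives the lower bound on the integral.
By \eqref{eq:pinsker}, $\ell_T(L)-\ell_T(L_0)\leq O_p(1)-c\|g_{T,L}\|^2/2$ on $\LS$. The shell
$j\leq\|g_{T,L}\|<j+1$ has mass $O\{(j+1)^{2\lambda}T^{-\lambda}(\log T)^{\binom m2}\}$. Summing over
$j\geq0$ gives the matching upper bound. \qed

\subsection{Proof of Proposition~\ref{prop:indep}}
\label{app:indep}

\paragraph{Part (i).}
Let $\sigma_i^2=\pi_i(1-\pi_i)$. The functions $e_s=\prod_{i\in s}(X_i-\pi_i)/\sigma_i$, for
$s\neq\varnothing$, form an orthonormal basis of $\mathbb H$. Put
$\tilde K=(\diag\sigma)^{-1}(K-\diag\pi)$. This matrix is bounded on $\LS$, and every matrix close
to zero arises in this way, by the criterion $\|M\|_2\leq1$. By \eqref{eq:moments}:
\[
\langle p_L/p_0-1,e_s\rangle=\det\tilde K_s .
\]
Suppose that these coefficients are $O(\eps)$. Proposition~\ref{prop:normal}(ii), applied at the
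zero matrix, shows that the diagonal entries and the cycle products of $\tilde K$ are $O(\eps)$.
For $|s|\geq2$, the Leibniz formula gives:
\[
\det\tilde K_s=-\sum_{C:\,V(C)=s}(-\tilde K)[C]+O(\eps^2).
\]
Lemma~\ref{lem:limit} describes the limits of these sums. Each limit is attained along a curve
$\tilde K_{ij}=-\eps^{\bar y_{ij}}w_{ij}$, with an arbitrary diagonal of order $\eps$. Hence
$\mathcal T_0$ is the orthogonal sum of the span of $e_1,\ldots,e_n$ and the cone:
\[
\mathcal D=\Bigl\{-\sum_{C:\,y(C)=1}w[C]\,e_{V(C)}:\ y\in\mathcal Y_n,\ w\text{ real}\Bigr\}.
\]
The first summand is the tangent space of the independence model. Applying \eqref{eq:lan} to both
models gives:
\[
LR_T\xrightarrow{d}\sup\{\langle G,g\rangle_+^2:\ g\in\mathcal D,\ \|g\|=1\}.
\]
By Lemma~\ref{lem:fas}(i), this is \eqref{eq:zeta} with $G_s=-\langle G,e_s\rangle$.

\paragraph{Part (ii).}
We bound a supremum by the dimension of a space of tensor powers, a device used by
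\citet{barvinok}. Put $q=n^2$. For an array $x=(x_{ij})_{i\neq j}$ of nonnegative integers, let
$\tau_x$ be the sum of $e_{V(C_1)}\otimes\cdots\otimes e_{V(C_q)}$ over all $q$-tuples of cycles that
use each arc $ij$ exactly $x_{ij}$ times. This tensor is symmetric and does not depend on $y$. The
$q$ cycles are all tight exactly when $\sum y_{ij}x_{ij}=q$. For $g\in\mathcal D$, with $y$ replaced by
$\bar y$, we therefore have:
\[
g^{\otimes q}=(-1)^q\sum_{x:\ \sum\bar y_{ij}x_{ij}=q}\ \prod_{i\neq j}w_{ij}^{x_{ij}}\ \tau_x .
\]

We count the arrays $x$ that occur for some $\bar y$. Rank the arcs entering each vertex by increasing
weight. For an arc $ij$ of rank $k$, let $\rho_{ij}$ be the power of two with $\rho_{ij}\leq k<2\rho_{ij}$.
Lemma~\ref{lem:fas}(ii) gives $\sum\rho_{ij}x_{ij}\leq2nq$. At each vertex, $\rho$ is determined by the
nested sets of arcs of rank less than $2,4,8,\ldots$. The sizes of these sets, up to the first that
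contains all arcs, sum to at most $3n$. Choosing each as a subset of the next shows that there are at
most $8^{n^2}$ arrays $\rho$. For each of them, since $(1-e^{-t})^{-1}\leq1+1/t$, the number of arrays $x$
is at most:
\[
e^q\prod_{i\neq j}\bigl(1-e^{-\rho_{ij}/(2n)}\bigr)^{-1}
\leq e^q\Bigl(\prod_{k=1}^{n-1}\frac{5n}{k}\Bigr)^n\leq(5e^2)^{q}.
\]
All the tensors $g^{\otimes q}$ thus lie in a space of symmetric tensors of dimension at most
$(40e^2)^q$. Let $(b_l)$ be an orthonormal basis of this space.

Let $\tilde G=G+\mathrm{i}G_1$, where $G_1$ is an independent copy of $G$. For unit $g\in\mathcal D$, the
Cauchy--Schwarz inequality gives:
\[
\langle G,g\rangle^{2q}\leq|\langle\tilde G^{\otimes q},g^{\otimes q}\rangle|^2
\leq\sum_l|\langle\tilde G^{\otimes q},b_l\rangle|^2 .
\]
By Wick's formula, each term on the right has mean $2^qq!$. Hence
$\E\zeta_n^q\leq(80e^2q)^q\leq(600n^2)^q$, and Markov's inequality gives the tail bound.

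The variable $\zeta_n$ is almost surely positive, since $\pm e_{\{1,2\}}\in\mathcal D$, and it is
homogeneous of degree two in $G$. Its law is therefore continuous, and the test has asymptotic level
$\alpha$. The critical value is at most $600n^2\alpha^{-1/n^2}$. Under the alternatives, every
subsequence has a further subsequence along which $\sqrt T(p_T/p_0-1)\to g\in\mathcal D$, with
$\|g\|^2=\Delta$. The limit of $LR_T$ is then at least
$\langle G+g,g/\|g\|\rangle_+^2$, where the inner product has law $N(\sqrt\Delta,1)$. This gives the
power bound.

\paragraph{Part (iii).}
We use the second moment method \citep[see][]{ingster}. Let $k=\lfloor(n-1)/4\rfloor\geq n/8$ and
$\theta^2=k^6/(10T)<1$, with $\theta>0$. Choose disjoint sets $U_1,\ldots,U_4\subset\{1,\ldots,n-1\}$ of
size $k$. For $k\times k$ matrices $E_1,E_2,E_3$ with entries $\pm1$, define a parity kernel whose only
nonzero blocks are:
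\[
M_{n,U_1}=\frac{\1'}{\sqrt k},\qquad
M_{U_j,U_{j+1}}=\frac{E_j}{k}\quad(j=1,2,3),\qquad
M_{U_4,n}=\frac{\theta\,\1}{\sqrt k}.
\]
These blocks occupy disjoint rows and columns, so $\|M\|_2\leq1$. Every cycle in the graph of $M$ passes
through item $n$. For nonempty $s$, the minor $\det M_s$ is thus zero unless $s$ consists of $n$ and one
item of each $U_j$, in which case it equals $\pm\theta k^{-4}$. Hence $\det(I+M)\geq1-\theta>0$, and $M$
defines a distribution $p_E$ with a kernel in $\LS$. By \eqref{eq:moments},
$\E\prod_{i\in s}(1-2X_i)=\det M_s$. The marginals are therefore $1/2$, and by Parseval's identity:
\[
T\chi^2(p_E,p_0)=T\theta^2k^{-4}=k^2/10\geq n^2/640 .
\]

Draw the signs independently and uniformly, and let $\bar P$ be the resulting mixture of the laws of the
sample. Let $P_0$ be the law of the sample under $p_0$. For two independent draws $E,\tilde E$, the
entrywise products $F_j$ of $E_j$ and $\tilde E_j$ are again independent uniform sign matrices.
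Parseval's identity gives:
\[
1+\chi^2(\bar P,P_0)=\E\bigl(1+\theta^2k^{-8}\,\1'F_1F_2F_3\1\bigr)^T
\leq\E\exp\Bigl(\frac{\1'F_1F_2F_3\1}{10k^2}\Bigr).
\]
Put $Y_1=\|F_1'\1\|^2/k$ and $Y_3=\|F_3\1\|^2/k$. Each is at most $k^2$ and is a sum of $k$ independent
squares of $1$-sub-Gaussian variables. Hence $\E e^{tY_j}\leq(1-2t)^{-k/2}\leq e^{2tk}$ for
$0\leq t\leq1/4$. Integrating successively over $F_2$, $F_1$, and $F_3$:
\[
1+\chi^2(\bar P,P_0)\leq\E\exp\Bigl(\frac{Y_1Y_3}{200k^2}\Bigr)
\leq\E\exp\Bigl(\frac{Y_3}{100k}\Bigr)\leq e^{1/50}.
\]
The total variation distance between $\bar P$ and $P_0$ is at most $\frac12(e^{1/50}-1)^{1/2}<0.08$.
The average power of a test of level $\alpha$ is thus at most $\alpha+0.08$, and so is its power against
some $p_E$. \qed

\end{document}
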